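# The limits of degrees of freedom for tuning bounded isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounded isotonic regression regularizes a monotone fit by penalizing its range, and the number of distinct fitted values is an unbiased estimate of its degrees of freedom. This invites tuning by AIC, GCV and their relatives. We determine how well such tuning can work, for fixed designs and Gaussian noise of known variance $\sigma^2$. Consider any rule that chooses the model size from the table of residual sums of squares against degrees of freedom. For every fixed $M$ and large $n$, we construct a design of $n$ observations, with replicates, on which every such rule fails at some isotonic mean: its total risk exceeds $M$ times that of the best range by order $\sigma^2n^{1/3}$. The exponent is sharp. On every design, AIC comes within any fixed factor $1+\varepsilon$ of the best range, up to a remainder of order $\sigma^2\delta^{1/3}$, where $\delta\le n$ is the statistical dimension of the isotonic cone. On cubic lattices of dimension at least three, AIC incurs this remainder, up to logarithms, at a constant mean. The loss comes from reducing the data to the table: a randomized rule on the same regularization path has a remainder that depends on neither $n$ nor the design.

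**MSC 2020 subject classifications:** Primary 62G08; secondary 62J07, 62C20.

**Keywords and phrases:** Multivariate isotonic regression, range regularization, degrees of freedom, information criteria, oracle inequality, lower bound.

## 1. Introduction

Unbiased estimates of degrees of freedom are the usual means of extending classical model selection to nonlinear estimators [15, 10, 17]. We study their use in monotone modeling. Let $x_1,\dots,x_n$ be fixed points of a partially ordered space, with repetitions allowed, and let
$$\mathcal G=\{g\in\mathbb R^n: g_i\le g_j\text{ whenever }x_i\preceq x_j\}.$$
We observe $y=\theta+\sigma z$, where $z\sim\mathcal N(0,I_n)$ and $\sigma$ is known. By rescaling we take $\sigma=1$. Bounded isotonic regression (BIR), studied by Luss and Rosset [9] and Chen et al. [4], has a constrained and a penalized form:
$$g_s=\operatorname*{argmin}_{g\in\mathcal G,\ \operatorname{range}(g)\le s}\|y-g\|^2,\qquad g^\tau=\operatorname*{argmin}_{g\in\mathcal G}\ \|y-g\|^2+2\tau\operatorname{range}(g).$$

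Both forms are solved by clipping the unregularized fit $v=\Pi_{\mathcal G}(y)$. For an interval $I=[a,b]$, let $[v]_I$ have entries $\max(a,\min(v_i,b))$. Call $I$ *balanced* if clipping preserves the sum of $v$, that is, if
$$\sum_i(a-v_i)_+=\sum_i(v_i-b)_+ .\tag{1}$$
If $\tau$ is the common value in (1), then $[v]_I=g^\tau$ by [9, Theorem 1], and $[v]_I=g_{b-a}$ by [4, Proposition 5.3]. For $\tau\ge\tau_0:=\sum_i(v_i-\bar y)_+$ the fit is the constant $\bar y$. Balanced intervals of all lengths can be chosen nested, so the two forms trace the same path from $\bar y$ to $v$.

Write $D(g)$ for the number of distinct entries of $g$. Luss and Rosset identify BIR with a Lasso, obtain $D(g^\tau)$ as an unbiased estimate of its degrees of freedom, and use it in AIC and GCV. Chen et al. likewise tune by Stein's unbiased risk estimate (SURE). These criteria see the data only through the *table*
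$$r_k=\min\{\|y-g\|^2: g\text{ on the path},\ D(g)\le k\},\qquad k=1,\dots,n.$$

We define a *table rule* as a procedure that chooses a size $\hat k$ from $(r_1,\dots,r_n)$ and returns some fit on the path with $\hat k$ distinct values. The choice of $\hat k$ may use the design and independent randomization. The choice among fits of size $\hat k$ is unrestricted. Minimizing AIC, corrected AIC, BIC or GCV over the path gives a table rule. So does calibrating a penalty from the table, as in the slope heuristic [3], or looking for an elbow in it. We compare such rules with the best fixed range, writing
$$L(g)=\|g-\theta\|^2,\qquad R(\theta)=\inf_{s\ge0}\mathbb E L(g_s).$$

For ordered linear smoothers, Kneip [8] proved that $C_p$ has risk at most $(1+\varepsilon)$ times the best risk plus $C/\varepsilon$; see also Bellec and Yang [1]. The BIR path is ordered as well, since each fitted value moves monotonically and $D$ never decreases as the range grows. One might therefore expect some criterion to tune it at constant cost.

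Our main result, proved in Section 2, is that no table rule does. For $M\ge1$ and $n\ge CM^8$ there is a design in the plane, with replicates, on which every table rule satisfies
$$\mathbb EL(\hat g)>M\,R(\theta)+cM^{-5/3}n^{1/3}\tag{2}$$
for some isotonic $\theta$. Here and below, $c$ and $C$ are positive absolute constants that may change between occurrences. The proof computes what the table reveals about the data, and shows that it leaves the correct model size almost uniformly distributed over a long stretch of the path.

In Section 3 we show that AIC matches the exponent in (2). On every design its remainder is at most of order $\delta^{1/3}$, with no logarithmic factor, where $\delta=\mathbb E\|\Pi_{\mathcal G}(z)\|^2\le n$. We also show that on the cubic lattice in dimension $d\ge3$, AIC has risk $n^{(d-2)/(3d)}$, up to logarithms, at a constant mean, where $R(\theta)=1$. In Section 4 we give a rule that is not a table rule and has a constant remainder.

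The closest earlier work is that of Bellec and Zhang [2]. They compute the variance of SURE, deduce oracle inequalities for finite families of Lipschitz estimators, and show by example that SURE can lose a power of $n$ in that generality. Donoho and Johnstone [5] had observed that the noise in SURE harms threshold selection for sparse means, and Tibshirani and Rosset [16] study the optimism caused by minimizing it. These results concern one criterion and leave open whether a different penalty would do better. We know of no earlier lower bound that covers all criteria based on degrees of freedom at once.

## 2. A lower bound for all table rules

The exponent $1/3$ can be anticipated from $n$ incomparable points with $\theta=0$. A small range $s$ has loss of order $ns^2$, while the count $D(g_s)$ fluctuates by about $\sqrt{ns}$. These balance at $s=n^{-1/3}$, as in the cube-root asymptotics of Kim and Pollard [7]. A heavier penalty would cure this particular example. In this section we hide a signal of the same size inside the fluctuations, so that no penalty can separate the two.

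### 2.1. The design and the law of its table

Take $w+2$ points on a line of negative slope in $\mathbb R^2$, so that no two are comparable in the coordinatewise order. Observe $w$ *light* points once each and two *heavy* points $N\ge w$ times each, so that $n=w+2N$. Let $\theta_\mu$ equal $\mu$ at the first heavy point, $-\mu$ at the second, and $0$ at the light points. Every $\theta_\mu$ is isotonic.

The fit $v$ averages the responses at each point. Almost surely it has $m=w+2$ distinct values, to which we attach weights $1$ or $N$. Denote the heavy values by $v_+>v_-$.

As $\tau$ decreases from $\tau_0$ to $0$, the balanced interval $[a,b]$ grows from $\{\bar y\}$ to $[\min v,\max v]$. Number the $m-2$ non-extreme values in the order in which it reaches them. Let $\tau_i$ be the penalty at which value $i$ is reached, and put $\tau_{m-1}=0$. Almost surely $\tau_0>\tau_1>\dots>\tau_{m-1}$. Let $s_i$ be the length of the interval at $\tau_i$.

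The *labelling* $\omega$ records the side of each numbered value (above or below $\bar y$), and which two of the $m$ values are heavy. For $1\le i\le m-1$, let $A_i$ be the total weight of the smallest value and the lower values numbered $i$ or more. Define $B_i$ in the same way on the upper side, and put $H_i=A_iB_i/(A_i+B_i)$.

For $\tau_i<\tau<\tau_{i-1}$, differentiating (1) gives
$$\frac{da}{d\tau}=\frac1{A_i},\qquad \frac{db}{d\tau}=-\frac1{B_i}.\tag{3}$$
Hence $\|y-g^\tau\|^2$ has derivative $2\tau/H_i$, and $\|g^\tau-\bar y\|^2$ has derivative $-2(b-a)$. The fit at $\tau_i$ has $i+1$ values and residual sum of squares $r_{i+1}$. With $e_i=r_i-r_{i+1}$, integration gives
$$\tau_{i-1}-\tau_i=H_i(s_i-s_{i-1}),\qquad e_i=\frac{\tau_{i-1}^2-\tau_i^2}{H_i}=(\tau_{i-1}+\tau_i)(s_i-s_{i-1}),\tag{4}$$
$$\|g^{\tau_j}-\bar y\|^2=\sum_{i\le j}H_i(s_i^2-s_{i-1}^2).\tag{5}$$

The table and the labelling together determine the values up to translation. The next lemma gives the exact law of the labelling given the table.

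**Lemma 1.** *Let $\mu\sim\mathcal N(0,h^2)$ be independent of $z$. Put $\gamma=2Nh^2/(1+2Nh^2)$ and $X^2=N(v_+-v_-)^2/2$. Then*
$$\mathbb P(\omega\mid\text{table})\ \propto\ e^{\gamma X^2/2}\prod_{i=0}^{m-2}\frac1{\tau_i}\prod_{i=1}^{m-2}\pi_i,\tag{6}$$
*where $\pi_i=A_{i+1}/(A_{i+1}+B_{i+1})$ if value $i$ is upper, and $\pi_i=B_{i+1}/(A_{i+1}+B_{i+1})$ if it is lower.*

*Proof.* The table is equivalent to $(e,r_m)$. The within-point sum of squares $r_m$ is independent of $(v,\mu)$, so we may ignore it.

The prior raises the variance of the standardized contrast between the heavy points from $1$ to $1+2Nh^2$, and leaves orthogonal directions unchanged. Since $\|v\|^2=n\bar y^2+\sum_ie_i$, the joint density of the $m$ averages is proportional to
$$\exp\Big\{-\tfrac12n\bar y^2-\tfrac12\sum_ie_i+\tfrac12\gamma X^2\Big\}.$$
This is invariant under permutations of the light values and under exchange of the heavy values.

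Fix $\omega$. Any $(\bar y,e)\in\mathbb R\times(0,\infty)^{m-1}$ determines the $\tau_i$ through (4). It then determines the sorted values through (3), started from $a=b=\bar y$ at $\tau_0$. The resulting values satisfy (1) with common value $\tau$, so they have mean $\bar y$ and labelling $\omega$. We thus have a bijection, and it remains to compute its Jacobian.

Passing from the sorted values to $\bar y$ and the $m-1$ consecutive gaps has Jacobian one. The gap above an upper value $i$ is $(\tau_i-\tau_{i'})/B_{i+1}$ for some $i'>i$. The gap below a lower value has the same form with $A_{i+1}$. The gap containing $\bar y$ is $\tau_0/H_1$ minus a linear combination of later $\tau_i$. The map from $(\tau_0,\dots,\tau_{m-2})$ to the gaps is therefore triangular, with determinant
$$\prod_{i=1}^{m-1}H_i^{-1}\prod_{i=1}^{m-2}\pi_i.$$
By (4), the map from the same variables to $e$ is triangular with determinant $\prod_{i=0}^{m-2}2\tau_i/H_{i+1}$. Dividing the first determinant by the second and integrating out $\bar y$ gives (6). □

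### 2.2. The table does not locate the heavy values

We use the prior of Lemma 1 with the following scales:
$$\kappa=\frac Nw,\qquad \rho=\frac w{\sqrt{2\pi}},\qquad J=\big\lfloor(\rho^2/N)^{2/3}\big\rfloor,\qquad \eta=J^{-1/2},\qquad h=\frac J\rho .$$
In the rest of Section 2, $o(\cdot)$ refers to $w/\kappa^7\to\infty$, and all implied constants are uniform in $\kappa\ge1$. Substitution gives
$$Nh^2\asymp\eta^{-1},\quad Nh\asymp\eta\rho,\quad wh^2\asymp\kappa(w/\kappa^7)^{1/3},\quad \eta h=O(w^{-1/2}),\quad w^{-1/2}=o(h/\sqrt\kappa).\tag{7}$$
We also have $\eta\to0$, $J\asymp wh=O(\eta w)$, $hJ=O(\sqrt w)$ and $\sqrt w=o(J/\sqrt\kappa)$.

For a constant $C_0$, let
$$\mathcal P=\{(p,q):1\le p<q\le J,\ q-p\le C_0\sqrt w\},$$
and let $\mathcal E$ be the event that both of the following hold:

(a) The heavy values lie on opposite sides, and their numbers form a pair $(p,q)\in\mathcal P$.

(b) $|\tau_J-\rho|\le C_0\eta\rho$, $\ |A_{J+1}-B_{J+1}|\le C_0\eta w$, and $\ \max_{i\le J}|e_1+\dots+e_i-2i|\le C_0\eta J$.

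**Lemma 2.** *There are absolute constants $C_0$ and $c_0>0$ such that $\mathbb P(\mathcal E)\ge c_0$ whenever $w/\kappa^7$ is large enough.*

*Proof.* With probability at least $1/2$, the noise has all of the following properties.

- Its averages at the heavy points are $O(N^{-1/2})$.
- The number of positive light values is $w/2+O(\sqrt w)$.
- The positive parts of the light values sum to $\rho+O(\sqrt w)$, and so do the negative parts.
- Every $[a,b]\subset[-2h,2h]$ contains $\rho(b-a)+O(\sqrt J)$ light values.

The first three follow from Chebyshev's inequality. For the last, the expected count is $\rho(b-a)+O(wh^3)$, and $wh^3=O(1)$. The total count in $[-2h,2h]$ is binomial with mean $O(J)$. Apply Chebyshev's inequality to it, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on it.

Suppose also that $h/8\le\mu\le h/4$, an independent event of fixed positive probability. We verify (a) and (b).

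We have $\bar y=O(w^{-1/2})=o(h)$, so the heavy values lie on opposite sides. For $0\le t\le2h$,
$$\sum_{\rm light}(y_i-t)_+=\rho-\frac{wt}2+O(\sqrt w),\qquad \sum_{\rm light}(-t-y_i)_+=\rho-\frac{wt}2+O(\sqrt w).\tag{8}$$
At penalty $\rho-wh/2$, the balanced interval therefore has endpoints $\pm h+o(h)$ and contains $(2+o(1))J$ values. It follows that $\tau_J>\rho-wh/2$ and that the intervals at $\tau_0,\dots,\tau_J$ lie in $[-2h,2h]$. Also $\tau_0\le\rho+O(Nh)$. Hence $\tau_i=\rho(1+O(\eta))$ for $i\le J$.

For these $i$, the closed interval at $\tau_i$ contains exactly $i$ values, so $\rho s_i=i+O(\sqrt J)$. By (4), $e_1+\dots+e_i=2i+O(\eta J)$.

Let $p<q$ be the numbers of the heavy values. By (8), both $\tau_p$ and $\tau_q$ equal $\rho-w\mu/2+O(\sqrt w)$, and the interval at $\tau_q$ has endpoints $\pm\mu+o(h)$. Thus $q\le(1/2+o(1))J$. Consequently $A_{J+1}$ and $B_{J+1}$ both equal $w/2+O(J)$, which completes (b).

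Finally, $H_i\ge w/6$ for $i\le J$. Hence $s_q-s_p\le6(\tau_p-\tau_q)/w=O(w^{-1/2})$, and so $q-p=O(\sqrt w)$. □

As the heavy values move through the first $J$ positions, the exponent $\gamma X^2/2$ in (6) varies by order $\eta^{-1}$. The key step is that the factor $\prod\tau_i^{-1}$ cancels this variation up to a constant.

**Lemma 3.** *Let $w/\kappa^7$ be large enough. On $\mathcal E$ we have $A_{J+1},B_{J+1}\ge w/3$ and*
$$s_i=i/\rho+O(\eta h)\qquad(0\le i\le J).\tag{9}$$
*Given $\mathcal E$ and the table, every pair in $\mathcal P$ has probability between $c/|\mathcal P|$ and $C/|\mathcal P|$ of being $(p,q)$.*

*Proof.* Condition also on the labels of the two extreme values and of the values numbered above $J$. Together with the table, these determine whether (b) holds. They also determine $\tau_i$ for $i\ge J$ and $\pi_i$ for $i>J$. Assume that (b) holds and that these values are all light, and consider any labelling of the first $J$ values that satisfies (a). All estimates below are uniform over such labellings.

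Since $A_{J+1}+B_{J+1}=w-J+2$, both terms are $(w/2)(1+O(\eta))$. The same is true of the light part of $A_i$ and of $B_i$ for every $i\le J$. As $H_i\le n/4\le N$, (4) and (b) give
$$0\le\tau_i^2-\tau_J^2=O(NJ)=O(\eta\rho^2)\qquad(i\le J).$$
Hence $\tau_i=\rho(1+O(\eta))$. Summing $s_i-s_{i-1}=e_i/(\tau_{i-1}+\tau_i)$ now proves (9).

Using $J\eta^2=1$, then (4), and then (9), (5) and $\eta Nh^2=O(1)$, we obtain
$$\begin{aligned}\sum_{i<J}\log\frac{\tau_i}{\tau_J}&=\sum_{i<J}\frac{\tau_i-\tau_J}\rho+O(1)\\&=\sum_{i=1}^J\frac i\rho H_i(s_i-s_{i-1})+O(1)=\frac12\|g^{\tau_J}-\bar y\|^2+O(1).\end{aligned}\tag{10}$$

The heavy values are unchanged in $g^{\tau_J}$. Let $\bar g_H$ and $\bar g_L$ be the means of this fit over the heavy and the light observations, and let $V$ be its centered sum of squares over the light ones. Analysis of variance gives
$$\|g^{\tau_J}-\bar y\|^2=X^2+V+\frac{2Nw}n(\bar g_H-\bar g_L)^2.\tag{11}$$
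Let $[a,b]$ be the interval at $\tau_J$. Each endpoint carries $(w/2)(1+O(\eta))$ light fitted values. Therefore
$$\bar g_L=\frac{a+b}2+O(\eta h),\qquad V=\frac{wh^2}4+O(\eta wh^2)=\frac{wh^2}4+O(1).$$

Only light values lie beyond either heavy value on its own side. By (3), the distance from heavy value $p$ to the endpoint on its side is $2(\tau_p-\tau_J)/w+O(\eta h)$, and likewise for $q$. For $p<i\le q$, one of $A_i,B_i$ consists of light weight alone, so $H_i\le w$. Hence, by (9) and (a),
$$\tau_p-\tau_q\le w(s_q-s_p)=O(\sqrt w).$$
The two distances thus differ by $O(w^{-1/2})$, which gives $\bar g_H=(a+b)/2+O(w^{-1/2})$. The last term of (11) is therefore $O(1)$.

We also have $(1-\gamma)X^2\le s_J^2/(4h^2)=O(1)$. Inserting (10) and (11) into (6), we find that the labelling has conditional probability proportional to
$$e^{O(1)}\prod_{i\le J}\pi_i.$$

For fixed $(p,q)$, this product is a probability distribution on the sides, obtained by drawing them in the order $J,J-1,\dots,1$. At each draw, a side is chosen with probability proportional to the weight on the other side. When $p$ is drawn, the side of $q$ has weight at least $N$, and the other side has weight at most $w$. So $p$ falls opposite $q$ with probability at least $1/2$. Summing over the sides allowed by (a) therefore gives every pair in $\mathcal P$ the same weight, up to an absolute factor. Averaging over the labels on which we conditioned finishes the proof. □

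### 2.3. The lower bound

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every $M\ge1$ and $n\ge CM^8$, there is a design of $n$ observations in $\mathbb R^2$, with replicates, on which every table rule $\hat g$ satisfies*
$$\mathbb EL(\hat g)>M\,R(\theta)+cM^{-5/3}n^{1/3}$$
*for some $\theta\in\mathcal G$ with at most three distinct values.*

*Proof.* Use the design above with $C_1M\le\kappa\le2C_1M$, where $C_1\ge1$ is an absolute constant chosen below. Since $w\asymp n/\kappa$, taking $C$ large makes $w/\kappa^7$ as large as needed.

We first show that
$$R(\theta_\mu)\le C(w\mu^2+1).\tag{12}$$
By symmetry let $\mu\ge0$. Take $s=2\mu$, with balanced interval $[t-\mu,t+\mu]$, and let $\zeta_1,\zeta_2$ be the noise averages at the heavy points. If $t\ge0$, the two heavy fitted values are at least $\mu-|\zeta_1|$ and $t-\mu$, and each light fitted value is at least $[z_i]_{[-\mu,\mu]}$. The fitted values sum to $\sum_i z_i$. Together with the symmetric case $t<0$, this gives
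$$N|t|\le N|\zeta_1|+N|\zeta_2|+\Big|\sum_iz_i\Big|+\Big|\sum_{\rm light}[z_i]_{[-\mu,\mu]}\Big|.$$
Thus $\mathbb Et^2=O(1/N)$. The error is at most $|t|+|\zeta_j|$ at heavy point $j$ and at most $|t|+\mu$ at a light point, which proves (12).

By (7), $wh^2\asymp\kappa^{-5/3}n^{1/3}$. Suppose then, for a contradiction, that a table rule has risk at most $MR(\theta_\mu)+c_1wh^2$ for every $\mu$, where $c_1\le1$ is a small constant. Since $M=o(wh^2)$, (12) gives
$$\mathbb E[L(\hat g)\mid\mu]\le CMw\mu^2+2c_1wh^2.\tag{13}$$

Draw $\mu$ from the prior, and put $\varepsilon=\varepsilon_0/\sqrt\kappa$ for a small constant $\varepsilon_0\le1/16$. By Chebyshev's inequality,
$$\big|\,v_+-v_--2|\mu|\,\big|\le\varepsilon h\tag{14}$$
outside an event of probability at most $2/(N\varepsilon^2h^2)=o(\varepsilon)$. On $\mathcal E$ we have $s_p\le v_+-v_-\le s_q$. Since $\sqrt w=o(\varepsilon J)$, Lemma 3 gives
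$$\mathbb P(p\ge J/2\mid\mathcal E,\hat k)\ge c,\qquad \mathbb P(q\le\varepsilon J\mid\mathcal E,\hat k)\ge c\varepsilon.\tag{15}$$
A fit with $k\ge2$ values has range between $s_{k-2}$ and $s_{k-1}$. By Lemma 2, one of the following two cases occurs.

*Case 1: $\mathbb P(\mathcal E,\ \hat k\le J/4)\ge c_0/2$.* By (9), (14) and (15), with probability at least $c$ the range of $\hat g$ is at most $(1/4+o(1))h$ while $2|\mu|\ge(7/16-o(1))h$. The errors at the two heavy points then differ by at least $h/8$. Hence the risk averaged over the prior is at least $cNh^2=c\kappa wh^2$. By (13) it is at most $(CM+2)wh^2$. This is a contradiction when $C_1$ is large.

*Case 2: $\mathbb P(\mathcal E,\ \hat k>J/4)\ge c_0/2$.* By the same three displays, with probability at least $c\varepsilon$ the event $\mathcal E$ holds, $\hat k>J/4$, and $|\mu|\le2\varepsilon h$. The interval of $\hat g$ then contains the interval at $\tau_{\lfloor J/4\rfloor-1}$. That interval has length at least $h/5$, and at least $w/3$ light values lie beyond each of its ends. Since the light means are all zero,
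$$\mathbb E\big[L(\hat g)\,\mathbb I\{|\mu|\le2\varepsilon h\}\big]\ge c\varepsilon wh^2 .$$
By (13) and $M\le\kappa$, the left side is at most $2\varepsilon(4C\varepsilon_0^2+2c_1)wh^2$. This is a contradiction when $\varepsilon_0$ and $c_1$ are small. □

Taking $M$ as large as the theorem allows gives a purely multiplicative statement. For all large $n$ there is a design on which every table rule has risk at least $cn^{1/8}R(\theta)$ at some isotonic $\theta$.

## 3. Properties of tuning by AIC

Let $\hat g_{\rm AIC}$ minimize $\|y-g\|^2+2D(g)$ over the path. We now allow an arbitrary design and establish two properties:

1. AIC attains the exponent of Theorem 4.
2. AIC incurs a polynomial remainder on standard designs without replicates.

Both rest on a maximal inequality for the error of Stein's estimate.

### 3.1. A maximal inequality along the path

Fix $s\ge0$ or $\tau\ge0$, and consider either of the families of increments
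$$f_t=g_{s+t}-g_s\quad\text{(outward)},\qquad f_t=g^\tau-g^{\tau+t}\quad\text{(inward)},\qquad t\ge0.$$
Each $f_t$ is a nondecreasing function of $v$, so $f_t\in\mathcal G$. Since coordinates move monotonically along the path,
$$\langle f_{t'}-f_t,f_t\rangle\ge0\qquad(t\le t').\tag{16}$$
If $g$ and $g'$ are on the path and $g$ has the larger range, counting the values of $g$ changed by clipping gives
$$D(g-g')-3\le D(g)-D(g')\le D(g-g').\tag{17}$$

We also use a standard fact [14]: $y-v$ sums to zero on each level set of $v$, and has nonpositive inner product with every element of $\mathcal G$. It implies
$$\Pi_{\mathcal G}\big(y-v+\psi(v)\big)=\psi(v)\qquad\text{for nondecreasing }\psi.\tag{18}$$

For $|u|\le1/2$, define
$$T_t(y)=y+uf_t(y),\qquad \Lambda_t=D(f_t)\log(1+u)-u\langle z,f_t\rangle-\tfrac12u^2\|f_t\|^2 .$$
Part (b) of the next lemma is the finite-dimensional Gaussian change of variables underlying Ramer's formula [13]. Part (a) uses the clipping structure of BIR.

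**Lemma 5.** *For either family:*

(a) *$f_{(1+u)t'}(T_ty)=(1+u)f_{t'}(y)$ for all $0\le t'\le t$.*

(b) *$\mathbb P(y\in T_tE)\ge c\,\mathbb E[e^{\Lambda_t}\mathbb I\{y\in E\}]$ for every Borel set $E$.*

*Proof.* Write $f_t=\varphi(v)$, where $\varphi$ is the difference of the clipping maps of two nested balanced intervals. Its slopes are $0$ and $1$, so $\psi={\rm id}+u\varphi$ is increasing. By (18), the isotonic fit of $T_ty$ is $\psi(v)$.

Let $I$ be the balanced interval corresponding to $t'$, which lies between those two intervals. Clipping $\psi(v)$ to $\psi(I)$ gives $\psi([v]_I)$. Both $\varphi(v)$ and $\varphi([v]_I)$ are differences of fits on the path and so sum to zero. Hence $\psi(I)$ is balanced for $\psi(v)$.

In the outward case, $\psi(I)$ has length $s+(1+u)t'$. Therefore
$$g_{s+(1+u)t'}(T_ty)=\psi([v]_I)=g_s+(1+u)f_{t'}.$$
In the inward case,
$$\psi(v)-\psi([v]_I)=v-g^\tau+(1+u)f_{t'}.$$
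The positive entries of this vector sum to $\tau+(1+u)t'$, except that the sum may be smaller when $I$ is a single point. In either event $\psi([v]_I)=g^{\tau+(1+u)t'}(T_ty)$. In both families, subtracting the identity for $t'=0$ proves (a).

By (a), $T_ty$ determines $f_t(y)$, so the Lipschitz map $T_t$ is injective. To find its Jacobian, split $\mathbb R^n$ into finitely many sets according to the level sets of $v$, the direction in which each is clipped by the two fits, and whether each fit is constant. On each such set, an unclipped value is an average of $y$. For nonconstant $g^\tau$, each clipped end is an average of $y$ plus a constant. For $g_s$, both clipped ends equal the average over all clipped observations plus a constant.

Thus, almost everywhere, the derivatives of the two fits are orthogonal projections onto nested subspaces, each of dimension within $O(1)$ of the number of fitted values. By (17), the derivative of $f_t$ is an orthogonal projection of rank $D(f_t)+O(1)$. The Jacobian of $T_t$ is therefore at least $c(1+u)^{D(f_t)}$. Changing variables in the Gaussian integral gives (b). □

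Put $Z_t=\langle z,f_t\rangle-D(f_t)$.

**Lemma 6.** *For either family, every $\theta\in\mathbb R^n$ and $0<u\le1/2$, there is a random variable $\xi\ge0$ with $\mathbb P(\xi>2x/u)\le Ce^{-x}$ for all $x\ge0$, such that*
$$|Z_t|\le\xi+2u\big(\langle z,f_t\rangle+\|f_t\|^2\big)\qquad\text{for all }t\ge0.$$

*Proof.* We follow the first-passage proof of Ville's inequality, with disjointness of images in place of the martingale property. For the moment let $u$ have either sign. Fix $t_1<\dots<t_k$, and let $E_i$ be the set of $y$ for which $i$ is the first index with $\Lambda_{t_i}>x$.

We claim that the sets $T_{t_i}E_i$ are disjoint. Suppose $T_{t_i}y=T_{t_j}y'$ with $y\in E_i$, $y'\in E_j$ and $i<j$. By Lemma 5(a), $f_{t_i}(y)=f_{t_i}(y')=:f$, and so $y-y'=u(f_{t_j}(y')-f)$. By (16),
$$\Lambda_{t_i}(y')-\Lambda_{t_i}(y)=u\langle y-y',f\rangle=u^2\langle f_{t_j}(y')-f,f\rangle\ge0 .$$
Then $\Lambda_{t_i}(y')>x$, contradicting $y'\in E_j$.

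Summing Lemma 5(b) over $i$ gives $\mathbb P(\max_i\Lambda_{t_i}>x)\le Ce^{-x}$. This extends to the supremum over rational $t$. It then extends to all $t$, with a larger $C$, because $f_t$ is continuous and $D(f_t)$ changes by $O(1)$ under a sufficiently small change of $t$.

Let $\Lambda^*$ be the maximum of $0$ and the two suprema for $u$ and $-u$. Since $\log(1\pm u)\ge\pm u-u^2$,
$$|Z_t|\le\Lambda^*/u+u\big(D(f_t)+\|f_t\|^2\big).$$
Substitute $D(f_t)\le\langle z,f_t\rangle+|Z_t|$, rearrange, and take $\xi=2\Lambda^*/u$. □

### 3.2. An oracle inequality

Let $Q=\|\Pi_{\mathcal G}(z)\|$, so that $\langle z,f\rangle\le Q\|f\|$ for $f\in\mathcal G$. The statistical dimension $\delta=\mathbb EQ^2$ lies in $[1,n]$. It is the degrees of freedom of unregularized isotonic regression at a constant mean.

**Theorem 7.** *For every design, every $\theta\in\mathbb R^n$ and every $0<\varepsilon\le1$,*
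$$\mathbb EL(\hat g_{\rm AIC})\le(1+\varepsilon)R(\theta)+C\Big\{\Big(\frac\delta\varepsilon\Big)^{1/3}+\frac1\varepsilon\Big\}.$$

*Proof.* It suffices to obtain the leading factor $1+C\varepsilon$ for $\varepsilon\le1/24$.

Fix $s$, and let $\tau$ be a median of the common value in (1) for the balanced interval of length $s$. Put $\zeta=\|g^\tau-g_s\|$, and attach to it the sign of $\operatorname{range}(g^\tau)-\operatorname{range}(g_s)$. Both fits are $1$-Lipschitz in $y$, and the sign can change only where $\zeta=0$. The signed quantity is thus $2$-Lipschitz with median zero, and Gaussian concentration gives $\mathbb E\zeta^2\le C$. Every fit $g$ on the path between $g_s$ and $g^\tau$, including these two, satisfies
$$L(g)\le(1+\varepsilon)L(g_s)+2\zeta^2/\varepsilon.\tag{19}$$

If $\hat g=\hat g_{\rm AIC}$ is not between them, then either $\hat g=g_s+f_t$ for the outward family or $\hat g=g^\tau-f_t$ for the inward family. Let $g$ denote $g_s$ or $g^\tau$ accordingly. Since $\hat g$ has AIC no larger than that of $g$, (17) gives
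$$L(\hat g)\le L(g)+2|Z_t|+6.$$

Take $u=\min\{\varepsilon,(\varepsilon/\delta)^{1/3}\}$, and let $\xi$ be the larger of the variables that Lemma 6 supplies for the two families. Then
$$|Z_t|\le\xi+2uQ\|f_t\|+2u\|f_t\|^2\le\xi+u^2Q^2/\varepsilon+3\varepsilon\|f_t\|^2 .$$
As $\|f_t\|^2\le2L(\hat g)+2L(g)$, we obtain
$$(1-12\varepsilon)L(\hat g)\le(1+12\varepsilon)L(g)+2\xi+2u^2Q^2/\varepsilon+6 .$$
Combine this with (19) and take expectations, using $\mathbb E\xi\le C/u$ and $u^2\delta/\varepsilon\le(\delta/\varepsilon)^{1/3}$. Taking the infimum over $s$ finishes the proof. □

Theorems 4 and 7 together show that, for each fixed leading factor $M>1$, the smallest remainder that table rules can guarantee on all designs of size $n$ has exact order $n^{1/3}$.

### 3.3. Designs with large antichains

**Proposition 8.** *Suppose that the design contains $w$ pairwise incomparable points, with $w^2/n\ge C$. If $\theta$ is constant, then $R(\theta)=1$ and*
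$$\mathbb EL(\hat g_{\rm AIC})\ge c\,(w^2/n)^{4/3}/\delta .$$

*Proof.* Every fit has mean $\bar y$, so $R(\theta)=1$, attained at $s=0$. By the fact preceding (18),
$$\tau_0=\max_U\sum_{i\in U}(z_i-\bar z),$$
where $U$ ranges over upper sets. Let $U$ consist of everything strictly above some point of the antichain, together with the antichain points whose noise sum is positive. This shows that $W:=\mathbb E\tau_0\ge w/\sqrt{2\pi}-\sqrt n\ge w/3$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tau_0\le n/4$.

Use the outward family with $s=0$. Put $k=(W^2/n)^{2/3}$, $t=k/W$ and $f=f_t$. Then $\|f\|^2\le nt^2/4=\sqrt k/4$, and
$$t\tau_0-nt^2/8\le\langle z,f\rangle\le t\tau_0 .$$
The left inequality compares $g_t$ with $\bar y+t(\mathbb I_U-|U|/n)$ for the maximizing $U$. The right one integrates over the upper level sets of $f$. By Chebyshev's inequality and Lemma 6 with $u=k^{-1/2}$, there is a set $E$ of probability at least $1/2$ on which
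$$k/2\le\langle z,f\rangle\le2k,\qquad |Z_t|\le C_2\sqrt k .$$

Now take $u=(2C_2+2)/\sqrt k$. On $E$ we have $\Lambda_t\ge-C$, so $T_tE$ has probability at least some absolute $c_2>0$ by Lemma 5(b). For $y\in E$, the path of $T_ty$ contains $\bar y+(1+u)f$ by Lemma 5(a). The AIC of this fit minus that of the constant fit is
$$-2Z_t-2u\langle z,f\rangle+(1-u^2)\|f\|^2-2\le-\sqrt k-2 .$$
Write $\hat g_{\rm AIC}=\bar y+f_{\hat t}$. Its AIC minus that of the constant fit is $\|f_{\hat t}\|^2-2Z_{\hat t}-2$. Hence, with probability at least $c_2$,
$$2Z_{\hat t}\ge\sqrt k+\|f_{\hat t}\|^2.$$

Apply Lemma 6 once more, with $u'=C_3/\sqrt k$. For $C_3$ large, we have $\xi\le\sqrt k/4$ and $Q^2\le C\delta$ outside an event of probability $c_2/2$. For $k$ large we also have $4u'\le1$. Thus, with probability at least $c_2/2$,
$$\sqrt k/2\le4u'Q\|f_{\hat t}\|,$$
and so $L(\hat g_{\rm AIC})\ge\|f_{\hat t}\|^2\ge ck^2/\delta$. □

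For $n$ incomparable points, $w=\delta=n$, so the risk of AIC at a constant mean has exact order $n^{1/3}$.

For the cubic lattice of $n$ points in fixed dimension $d\ge3$, some level set of the coordinate sum is an antichain of size at least $n^{1-1/d}/d$. Han et al. [6] proved that $\delta\le Cn^{1-2/d}\log^8n$ for this design. At a constant mean and for large $n$, it follows that
$$c_d\,n^{\frac{d-2}{3d}}(\log n)^{-8}\ \le\ \mathbb EL(\hat g_{\rm AIC})\ \le\ C\,n^{\frac{d-2}{3d}}(\log n)^{8/3}.$$

## 4. Tuning without degrees of freedom

It remains to show that Theorem 4 reflects a defect of the table, and that tuning BIR is not inherently this costly. We use the known device of splitting a Gaussian observation into two independent ones, applied to aggregation by Nemirovski [11] and to risk estimation by Oliveira et al. [12].

Draw $\tilde z\sim\mathcal N(0,I_n)$ independently of $y$, and put
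$$y'=y+\sqrt\varepsilon\,\tilde z,\qquad y''=y-\tilde z/\sqrt\varepsilon .$$
Let $\hat s$ be the smallest minimizer of $\|y''-g_s(y')\|^2$, and return $g_{\hat s}(y)$. The output lies on the original path, and the rule needs one additional isotonic regression.

**Theorem 9.** *For every design, every $\theta\in\mathbb R^n$ and every $0<\varepsilon\le1/4$,*
$$\mathbb EL(g_{\hat s}(y))\le(1+C\varepsilon)R(\theta)+C/\varepsilon^2 .$$

The proof is in the Appendix. As with ordered linear smoothers [8, 1], it is the ordering of the path that removes any dependence on the number of candidate fits.

## 5. Discussion and conclusion

For a fixed leading factor greater than one, tuning BIR from residual sums of squares and degrees of freedom has worst-case cost of order $\sigma^2n^{1/3}$. AIC attains this order, so no change of criterion can improve the exponent. A rule with access to the data pays only order $\sigma^2$. Since BIR is a nonnegative Lasso in upper-set indicators [9], the lower bound also shows that Kneip's theorem does not extend to such Lasso paths, even when the fits are ordered and the criterion is arbitrary.

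The scope of these results is limited in three ways. First, they concern Gaussian noise of known variance and loss at the design points. Second, the bound for all table rules is proved on one family of designs, whose only order relations come from replication. On lattices we prove a lower bound for AIC alone. Third, Theorem 4 does not cover rules that also use the penalty values $\tau_i$. By (4), those values reveal the weights $H_i$, and hence the positions of the heavy values in our construction. We also do not know whether the dependence on $M$ in Theorem 4, or the resulting ratio $n^{1/8}$, is optimal.

## Appendix

### Proof of Theorem 9

Put $\ell_s(z)=\|g_s(\theta+z)-\theta\|$ and $\bar\ell_s=(\mathbb E\ell_s^2)^{1/2}$ for $s\in[0,\infty]$, with $g_\infty=v$. The function $\bar\ell_s$ is continuous, and $\bar\ell_s\ge1$ because every fit has mean $\bar y$.

*Uniform concentration.* We first show that
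$$Y(z):=\sup_s\big(|\ell_s(z)-\bar\ell_s|-\varepsilon\bar\ell_s\big)_+\qquad\text{satisfies}\qquad\mathbb EY^2\le C\log(1/\varepsilon).\tag{20}$$
By (16), $\Delta(s,t)^2:=\mathbb E\|g_s-g_t\|^2$ is superadditive over adjacent intervals. For $j\ge1$, consider the compact set $S_j=\{s:2^{j-1}\le\bar\ell_s\le2^j\}$. If it is nonempty, its smallest and largest elements are at $\Delta$-distance at most $2^{j+1}$. It can therefore be covered by $C/\varepsilon^2$ intervals $[s',t']$ with $\Delta(s',t')\le\varepsilon2^{j-3}$.

For $s$ in such an interval, coordinatewise monotonicity gives
$$|\ell_s-\bar\ell_s|\le|\ell_{s'}-\bar\ell_{s'}|+\|g_{t'}-g_{s'}\|+\Delta(s',t').$$
The right side is $3$-Lipschitz in $z$. Since $\operatorname{Var}\ell_{s'}\le1$, its mean is at most $2+\varepsilon2^{j-2}$. Gaussian concentration now gives
$$\mathbb P(Y>2+x)\le\sum_{j\ge1}\frac C{\varepsilon^2}e^{-(x+\varepsilon2^{j-2})^2/18}\le\frac C{\varepsilon^3}e^{-x^2/18},$$
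which implies (20).

*Changing the noise level.* Write $y'=\theta+\beta z'$, where $\beta=\sqrt{1+\varepsilon}$ and $z'$ is standard normal. Put $\ell'_s=\|g_s(y')-\theta\|$. The fit $g=g_s(\theta+z')$ is a projection onto a convex set, so it is also the projection of $g+\beta(\theta+z'-g)$. This point differs from $y'$ by a vector of norm $(\beta-1)\|g-\theta\|$. Since projections are nonexpansive,
$$|\ell'_s-\ell_s(z')|\le\varepsilon\,\ell_s(z')\qquad\text{for all }s.\tag{21}$$

*Selection.* We have $y''=\theta+\nu z''$, where $\nu^2=1+1/\varepsilon$ and $z''$ is standard normal and independent of $y'$. Fix $s$ and put $F_t=g_t(y')-g_s(y')$. The definition of $\hat s$ gives
$$(\ell'_{\hat s})^2\le(\ell'_s)^2+\varepsilon\|F_{\hat s}\|^2+Y',\qquad Y'=\sup_t\big(2\nu\langle z'',F_t\rangle-\varepsilon\|F_t\|^2\big).$$
For $t$ and $t'$ on the same side of $s$, monotonicity gives $\langle F_t,F_{t'}\rangle\ge\min(\|F_t\|^2,\|F_{t'}\|^2)$.

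Condition on $y'$. By Slepian's inequality, the supremum over each side is stochastically at most $\sup_{r\ge0}(2\nu B(r)-\varepsilon r)$, where $B$ is standard Brownian motion. That variable is exponential with mean $2\nu^2/\varepsilon$, so $\mathbb EY'\le C/\varepsilon^2$. Using $\|F_{\hat s}\|^2\le2(\ell'_{\hat s})^2+2(\ell'_s)^2$ and (21), we obtain
$$\mathbb E(\ell'_{\hat s})^2\le(1+C\varepsilon)\bar\ell_s^{\,2}+C/\varepsilon^2 .\tag{22}$$

Finally, apply the definition of $Y$ at both $z$ and $z'$, and then (21), to get
$$\ell_{\hat s}(z)\le(1+C\varepsilon)\ell'_{\hat s}+C\big(Y(z)+Y(z')\big).$$
Square this using $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, and take expectations with (20) and (22). Taking the infimum over $s$ completes the proof. □
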